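# The Price of $L_1$ Regularization on the Input Layer of Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L_1$ constraint on the input weights is the usual way to make a neural network cope with many irrelevant variables. We determine its statistical cost for Barron functions when the dimension $d$ exceeds the sample size $n$, and show that the cost depends on the activation function. For standard sigmoids the exact rate is $(\log d/n)^{1/4}$ under symmetric noise, and $(\log d/n)^{1/3}$ when the noise also has a bounded density. Neither oracle tuning nor a target with one significant variable improves these rates. Changing the logistic function on an arbitrarily short interval improves the exponent to $1/2$, and we find the exact logarithmic factor that remains. No increasing activation goes beyond this exponent, even with independent Gaussian inputs: in a sparse single-index model, the network discards all the significant variables once their Wasserstein dependence on the response is below order $\sqrt{\log d/n}$.

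**Index Terms:** Activation function; Lower bound; Neural network; Optimal transport; Regularization; Variable selection.

## I. Introduction

A network that receives more input variables than observations must ignore most of them. Li, Gu and Ding [1] studied two ways to enforce this in a two-layer sigmoid network, trained with the $L_1$ loss under an $L_1$ constraint on the output layer. If $k$ inputs are significant, an $L_0$ constraint on the input weights gives the risk bound $\sqrt{k\log(dn)/n}$. For the more practical $L_1$ constraint they state a slower bound, of order $n^{-1/3}$ up to a logarithm, and they conjecture that it can be improved for small $d$.

We consider large $d$, where the relaxation is actually needed. *Is the loss from relaxing $L_0$ to $L_1$ real, and if so, is it caused by the $L_1$ norm or by the activation function?* The second possibility is easy to overlook. Without an input constraint every sigmoid can be rescaled into a step function, so its shape plays no role.

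We give three results. First, the loss is real. We prove matching upper and lower bounds whose exponent is governed by the regularity of the activation's derivative. Second, the polynomial part of the loss is entirely due to the activation. One fixed, increasing, Lipschitz sigmoid matches the $L_0$ bound up to the square root of a logarithm, and this factor is optimal. Third, the $L_1$ norm has a limitation of its own, which persists under an ideal design. It cannot detect dependence that a small displacement of the inputs would remove. As a result it discards variables that an exhaustive search finds with probability tending to one.

**Related work on neural network analysis.** Our target class is that of Barron [2], defined by one Fourier moment. Norm-based generalization bounds with logarithmic dependence on $d$ are classical [3]. Klusowski and Barron [4] obtained squared-error bounds of order $(\log d/n)^{1/3}$ and $(\log d/n)^{2/5}$, and E, Ma and Wu [5] obtained the exponent $1/2$. These rates concern targets represented with bounded input weights, a property derived from two or more Fourier moments. We reach the exponent $1/2$ with one moment, and prove that standard sigmoids cannot. Bach [6] gave upper bounds for nonlinear variable selection with $L_1$ input weights.

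Specially designed activations have been used to reduce the number of neurons [7], [8], whereas ours reduces the statistical risk. Its construction combines the Fourier coefficient device of Mhaskar and Micchelli [9] with a product of Salem and Zygmund [10].

**Related work on $L_1$ regularization.** Positive results for Lasso-type penalties on the input layer include [11]–[13]. In linear regression, the Lasso can be slow for every tuning parameter on specially correlated designs [14], [15]. Our first lower bound is in that spirit, while our last uses independent inputs. The closest idea behind the latter comes from projection pursuit, where projections of pure noise imitate non-Gaussian distributions [16]. Montanari and Zhou [17] determined the Wasserstein radius of this effect for $n\asymp d$. We turn such imitation into exact exclusion of variables, using a primal–dual witness [18] and the constraint-counting argument for random convex programs [19].

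## II. Problem Formulation

### A. Model and evaluation

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$, where $y=f_*(x)+\varepsilon$. Given $x$, the noise is symmetric and has second moment at most one. The risk of a predictor is
$$
\mathcal R(f)=\mathbb E|y-f(x)|-\mathbb E|\varepsilon|=\mathbb E\big(|f(x)-f_*(x)|-|\varepsilon|\big)_+ . \tag{1}
$$
The Barron class $\mathcal B$ consists of the functions
$$
f(x)=c_0+\int\frac{\cos(\omega^\top x+\beta)-\cos\beta}{\|\omega\|_1}\,\nu(d\omega,d\beta), \tag{2}
$$
where $|c_0|\le1$ and $\nu$ is a positive measure of mass at most one.

Let $\mathcal P_1$ be the set of models with $x\in[-1,1]^d$ and $f_*\in\mathcal B$. Let $\mathcal P_2\subset\mathcal P_1$ consist of those in which $\varepsilon$ has a conditional density bounded by one. By (1), on $\mathcal P_q$,
$$
\mathcal R(f)\le \mathbb E|f(x)-f_*(x)|^q,\qquad q=1,2. \tag{3}
$$

Following [1], an estimator $\hat f_n$ is any minimizer of $\sum_i|y_i-f(x_i)|$ over
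$$
\mathcal F_{V,\eta}=\Big\{a_0+\sum_{j=1}^r a_j\sigma(w_j^\top x+b_j):\ r\ge1,\ \|a\|_1\le V,\ \max_j(\|w_j\|_1+|b_j|)\le\eta\Big\},
$$
where $a=(a_0,\dots,a_r)$ and $V,\eta>0$. By Carathéodory's theorem, $n+1$ neurons realize every attainable vector of fitted values. Our results therefore also cover every fixed width $r>n$.

### B. Notation

Throughout, $d\ge n\ge2$, and
$$
\rho=\sqrt{(\log d)/n}
$$
is smaller than a suitable constant. In particular, $n$ and $d$ are large. This constant, the constants $c,C$, and those implicit in $\lesssim$ and $\asymp$ never depend on $n,d,V,\eta$. We write $x^{(j)}$ for a coordinate of $x$, and $B_1,B_2$ for the unit $L_1$ and $L_2$ balls.

### C. Assumptions and classical results

**Assumption 1.** The function $\sigma$ is bounded and $L$-Lipschitz, and $\liminf_{h\downarrow0}|\sigma(h)-\sigma(-h)|/h>0$.

**Assumption 2** (with index $p\ge1$). The function $\sigma$ is nondecreasing, and $\int|\sigma(z)-\mathbf 1\{z>0\}|\,dz<\infty$. A version of $\sigma'$ has finite $p$-variation, meaning that
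$$
\sup_{z_0<z_1<\cdots}\ \sum_l|\sigma'(z_{l+1})-\sigma'(z_l)|^p<\infty .
$$

The logistic function, the Gaussian distribution function and the hard sigmoid satisfy both assumptions with $p=1$. Larger values of $p$ allow rougher derivatives.

The next two facts are known. Short proofs are given in Appendix A.

**Lemma II.1** (cf. [1], [3]). *If $\sigma$ is bounded and Lipschitz, and $x$ lies in $[-1,1]^d$ or is standard Gaussian, then*
$$
\mathbb E\,\mathcal R(\hat f_n)\le\inf_{f\in\mathcal F_{V,\eta}}\mathcal R(f)+CV(\eta\rho+n^{-1/2}).
$$

**Lemma II.2** (cf. [20], [21]).

*(i) If $\log d\le m\le d^{4/5}$, some $Z\in\{\pm1\}^{m\times(d-1)}$ satisfies $ZB_1\supset c\sqrt{(\log d)/m}\,[-1,1]^m$.*

*(ii) If $N\ge n^2$, a standard Gaussian matrix $Z\in\mathbb R^{n\times N}$ satisfies $ZB_1\supset\frac12\sqrt{\log N}\,B_2$ with probability at least $1-1/N$.*

## III. Main Results

### A. Exact risk for standard sigmoids

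**Theorem III.1.** *Let $p\ge1$ and $q\in\{1,2\}$.*

*(i) Under Assumptions 1 and 2, there is a model in $\mathcal P_q$, with $f_*$ depending only on $x^{(1)}$, for which the following holds with probability at least $1/2$. For all $V,\eta>0$ and all minimizers,*
$$
\mathcal R(\hat f_n)\gtrsim\rho^{\,pq/(pq+1)}.
$$

*(ii) For $p=1$ every activation satisfying these assumptions, and for $p>1$ some such activation, attains*
$$
\sup_{\mathcal P_q}\mathbb E\,\mathcal R(\hat f_n)\lesssim\rho^{\,pq/(pq+1)}
$$
*with deterministic $V,\eta$. For $p=1$ one can take $V=4$ and $\eta=\rho^{-1/(q+1)}$.*

Appendix B contains the proof. To follow the target $\sin(\omega x^{(1)})/\omega$, a network needs $V\eta\gtrsim\omega^{1/p}$. The same budget lets it fit noise through the irrelevant inputs, at a cost of order $V\eta\rho$. The lower bound holds for all $V,\eta$ at once, so it applies to cross-validation and to oracle tuning.

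For the logistic function, the exact rates are $(\log d/n)^{1/4}$ on $\mathcal P_1$ and $(\log d/n)^{1/3}$ on $\mathcal P_2$. This corrects the last assertion of [1, Theorem III.4]. The rate $(\log n/n)^{1/3}$ stated there fails under symmetry and finite variance alone, and a dependence on $\log d$ is unavoidable. It is the correct rate when the noise density is bounded and $d\ge n$ is polynomial in $n$.

### B. The best activation function

The exponent in Theorem III.1 improves as the derivative becomes rougher. The next result identifies the limit of this improvement.

**Theorem III.2.**

*(i) For each $\epsilon>0$ there is a strictly increasing activation $\sigma_*$ that satisfies Assumption 1, equals the logistic function outside $[0,\epsilon]$, and does not depend on $n$ or $d$. With suitable deterministic $V,\eta$, it attains*
$$
\sup_{\mathcal P_1}\mathbb E\,\mathcal R(\hat f_n)\lesssim\rho\sqrt{\log(1/\rho)}.
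$$

*(ii) For every activation satisfying Assumption 1 and all deterministic $V,\eta$,*
$$
\sup_{\mathcal P_2}\mathbb E\,\mathcal R(\hat f_n)\gtrsim\rho\sqrt{\log(1/\rho)},
$$
*even if the supremum is restricted to targets depending only on $x^{(1)}$.*

The proof is given in Appendix C. A standard sigmoid needs large weights to produce high frequencies. The function $\sigma_*$ already contains them, and averaging over the bias extracts them one at a time. About $J=\log(1/\rho)$ frequency bands are needed. A bounded derivative can carry all of them with amplitude of order $J^{-1/2}$ and no more, which explains the logarithmic factor.

### C. Limits of adaptiveness to the input sparsity

The preceding lower bounds use dependent inputs. We now take $x\sim\mathcal N(0,I_d)$. Fix $k\ge2$ and a unit vector $u\in\mathbb R^k$ with no zero entries. Suppose that $y$ depends on $x$ only through the index $t=\sum_{j\le k}u_jx^{(j)}$. We measure this dependence by
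$$
\mathcal W^2=\mathbb E\,W_2^2\big(\mathrm{Law}(t\mid y),\,\mathcal N(0,1)\big),
$$
where $W_2$ is the quadratic Wasserstein distance; see [22] for measures of this kind. Thus $\mathcal W$ is the smallest root mean square displacement that turns $t$ into a standard Gaussian variable independent of $y$.

A network *uses* an input if some neuron with $a_j\ne0$ gives that input a nonzero weight.

**Theorem III.3.** *Let $d\ge n^{2k}$. Let $\sigma$ be any continuous, strictly increasing function, and let $V,\eta>0$. If the minimal training loss is zero, consider only the minimizers with least $\|a\|_1$. With probability at least*
$$
1-C\big(\mathcal W^2/\rho^2+d^{-1/10}\big),
$$
*no minimizer uses any of $x^{(1)},\dots,x^{(k)}$. The constants depend only on $u$. The conclusion holds simultaneously for any $G$ prescribed triples $(\sigma,V,\eta)$ if $d^{-1/10}$ is replaced by $Gd^{-1/10}$.*

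Appendix D gives the proof. On the sample, the index is a pure noise column plus a displacement of length about $\sqrt n\,\mathcal W$. The irrelevant inputs can produce this displacement at an $L_1$ cost of order $\mathcal W/\rho$. A noise column costs $1$, whereas the true index costs $\|u\|_1>1$. When $\mathcal W\ll\rho$, the imitation is therefore cheaper than the signal.

**Proposition III.4.** *Let $u=(1,1)/\sqrt2$, $d\ge n^4$, and $s,\omega\ge1$. Let $f_*(x)=\frac12\omega^{-s}\sin(\omega t)$, with independent noise of density $e^{-2|z|}$.*

*(i) We have $\mathcal W\lesssim\omega^{-s-1}$, and every predictor that ignores $x^{(1)},x^{(2)}$ has risk $\gtrsim\omega^{-2s}$. In particular, take $\omega=A\rho^{-1/(s+1)}$ with a large constant $A$. Then, with probability at least $1/2$, the estimators in Theorem III.3 satisfy*
$$
\mathcal R(\hat f_n)\gtrsim(\log d/n)^{s/(s+1)}.
$$

*(ii) For this $\omega$, the pair $j<l$ maximizing $\sum_i y_i\sin\{\omega(x_i^{(j)}+x_i^{(l)})/\sqrt2\}$ is $(1,2)$ with probability tending to one as $\rho\to0$.*

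*(iii) Under Gaussian inputs, the activation $\sigma_*$ with suitable $V,\eta$ attains $\mathbb E\,\mathcal R(\hat f_n)\lesssim\rho\log(1/\rho)$ for all $f_*\in\mathcal B$.*

The proof is in Appendix E. For $s=1$ the target belongs to $\mathcal B$, so the exponent $1/2$ cannot be improved even with two significant inputs and an ideal design. Moreover, if $s=1$ and $\omega^{-2}$ is a large multiple of $\rho\log(1/\rho)$, parts (i) and (iii) force the $\sigma_*$ network to use a significant input with high probability. The threshold in Theorem III.3 is thus optimal up to a logarithm.

For general $s$ the link function has smoothness $s$. The exponent $s/(s+1)$ is strictly smaller than the one-dimensional exponent $2s/(2s+1)$, which other methods attain in sparse single-index models with bounded inputs [23].

## IV. Conclusion and Further Remarks

The cost of input-layer $L_1$ regularization has two sources. The gap between the exponents $1/3$ and $1/2$ comes from the activation and can be removed. The barrier at $1/2$ holds for every strictly increasing activation. Our lower bounds concern global minimizers of this estimator and are not minimax bounds.

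Two problems remain. We do not know whether the logistic lower bound $(\log d/n)^{1/3}$ holds for all tunings under independent inputs, where we have proved only $(\log d/n)^{1/2}$. It would also be interesting to extend Theorem III.3 to deeper networks, for which our duality argument is unavailable.

## References

[1] G. Li, Y. Gu, J. Ding. The efficacy of $L_1$ regularization in two-layer neural networks. arXiv:2010.01048, 2020.

[2] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[3] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[4] J. Klusowski, A. Barron. Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434, 2016.

[5] W. E, C. Ma, L. Wu. A priori estimates of the population risk for two-layer neural networks. *Commun. Math. Sci.*, 2019.

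[6] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[7] V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.

[8] D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.

[9] H. Mhaskar, C. Micchelli. Dimension-independent bounds on the degree of approximation by neural networks. *IBM J. Res. Dev.*, 1994.

[10] R. Salem, A. Zygmund. On a theorem of Banach. *PNAS*, 1947.

[11] J. Feng, N. Simon. Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592, 2017.

[12] V. Dinh, L. Ho. Consistent feature selection for analytic deep neural networks. *NeurIPS*, 2020.

[13] G. Li, G. Wang, J. Ding. Provable identifiability of two-layer ReLU neural networks via LASSO regularization. *IEEE Trans. Inf. Theory*, 2023.

[14] A. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 2017.

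[15] Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.

[16] P. Bickel, G. Kur, B. Nadler. Projection pursuit in high dimensions. *PNAS*, 2018.

[17] A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

[18] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

[19] G. Calafiore, M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 2005.

[20] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 1989.

[21] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.

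[22] J. Wiesel. Measuring association with Wasserstein distances. *Bernoulli*, 2022.

[23] P. Alquier, G. Biau. Sparse single-index model. *JMLR*, 2013.

[24] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[25] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.

[26] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.

## Appendix

### A. Proofs of Lemmas II.1 and II.2

Let $\xi_i$ be independent random signs. By symmetrization and contraction, $\mathbb E\mathcal R(\hat f_n)-\inf_f\mathcal R(f)$ is at most
$$
2\,\mathbb E\sup_f\frac1n\sum_i\xi_if(x_i)\le2V\Big\{n^{-1/2}+\mathbb E\sup_{\|w\|_1+|b|\le\eta}\Big|\frac1n\sum_i\xi_i\sigma(w^\top x_i+b)\Big|\Big\}.
$$
Subtract $\sigma(0)$ and contract again. The last expectation is at most
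$$
|\sigma(0)|n^{-1/2}+2L\eta\,\mathbb E\Big\|\frac1n\sum_i\xi_i(x_i,1)\Big\|_\infty\lesssim n^{-1/2}+\eta\rho .
$$
This proves Lemma II.1.

For Lemma II.2 we use the $\epsilon$-net theorem [24]. If $\epsilon N\ge8$, then $N$ independent points in $\mathbb R^m$ with a common law meet every halfspace of probability at least $\epsilon$, except with probability at most $2(2eN)^{m+1}2^{-\epsilon N/2}$.

For (i), split the coordinates into $\ell=\lfloor c\log d\rfloor$ blocks of size at most $2m/\ell$, as in [25]. Fix $\lambda\in\mathbb R^m$. By the Paley–Zygmund inequality, on each block $I$ we have $\sum_{i\in I}\lambda_i\xi_i\ge\|\lambda_I\|_2/2$ with probability at least $3/32$. Hence
$$
\mathbb P\big(\lambda^\top\xi\ge\|\lambda\|_1\sqrt{\ell/(8m)}\big)\ge(3/32)^\ell\ge d^{-1/10}.
$$
With positive probability, $d-1$ random sign vectors meet all these halfspaces. Comparing support functions gives the inclusion.

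For (ii), apply the same argument to the halfspaces $\{z:\lambda^\top z\ge\frac12\sqrt{\log N}\|\lambda\|_2\}$, which have Gaussian probability at least $N^{-1/4}$. ∎

### B. Proof of Theorem III.1

**Upper bound for $p=1$.** Each integrand in (2) has the form
$$
g(t)=\{\cos(\lambda t+\beta)-\cos\beta\}/\lambda,\qquad\lambda=\|\omega\|_1,\quad t=\omega^\top x/\lambda\in[-1,1]. \tag{4}
$$
It suffices to approximate these functions by integral mixtures of neurons. On the cube, such mixtures are uniform limits of finite networks with the same norm bounds.

In the identity $g(t)=g(-1)+\int_{-1}^1g'(\tau)\mathbf 1\{t>\tau\}\,d\tau$, replace the indicator by $\sigma(\eta(t-\tau)/2)$. Since $|g'|\le1$, Assumption 2 bounds the error by $C/\eta$. The total output weight, including $c_0$, is at most $4$. By (3) and Lemma II.1, the expected risk is $\lesssim\eta^{-q}+\eta\rho$. Take $\eta=\rho^{-1/(q+1)}$.

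**Upper bound for $p>1$.** We use the following representation.

**Lemma A.1.** *Let $\sigma$ be bounded and Lipschitz, and let $0<\ell,\gamma\le1$. Suppose that $\sigma'(z)=\psi(z/\ell)$ almost everywhere on $[3\ell,6\ell]$, where $\psi$ has period one and Fourier coefficients satisfying $|\hat\psi(3^j)|\ge\gamma$ for $0\le j\le J$. Then every $f\in\mathcal B$ is within $C3^{-J}$ of $\mathcal F_{V,\eta}$, uniformly on the cube, for $V=C/(\ell\gamma)$ and $\eta=6\ell$.*

*Proof.* Consider (4). If $\lambda>2\pi3^J$, then $|g|\le3^{-J}$, and we approximate $g$ by zero.

If $\pi/8\le\lambda\le2\pi3^J$, choose $0\le j\le J$ such that $\theta=\lambda/(2\pi3^j)\in[1/16,1]$. Put
$$
H(t)=\int_0^1\sigma\big(\ell(4+\theta t+\tau)\big)e^{-2\pi\mathrm i3^j\tau}\,d\tau .
$$
These neurons have input norm at most $6\ell$, and their arguments lie in $[3\ell,6\ell]$. By periodicity, $H'(t)=\ell\theta\hat\psi(3^j)e^{\mathrm i\lambda t}$. Therefore
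$$
g(t)=-\operatorname{Im}\frac{e^{\mathrm i\beta}\{H(t)-H(0)\}}{\ell\theta\hat\psi(3^j)},
$$
which is a mixture with output weight at most $C/(\ell\gamma)$.

If $\lambda<\pi/8$, fix a smooth function $\chi$ with $\chi=1$ on $[-1,1]$ and $\chi(t+4)=-\chi(t)$. Its Fourier series is absolutely summable and contains only odd multiples of $\pi/4$. On $[-1,1]$, the function $g'=\chi g'$ is thus a combination of sinusoids of frequency at least $\pi/8$, with bounded total weight. Integrate from zero and apply the preceding cases. ∎

To *insert* a periodic function $\psi$ with values in $[1/4,4]$ on an interval $[3\ell,6\ell]\subset[0,1]$, we replace the derivative of the logistic function there by $\kappa\psi(z/\ell)$. The factor $\kappa\asymp1$ is chosen to preserve the integral over the interval. The resulting activation is strictly increasing and Lipschitz, and is unchanged outside the interval.

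For $p>1$, insert $\psi(z)=1+c\sum_{j\ge0}3^{-j/p}\cos(2\pi3^jz)$ on $[1/2,1]$, with $c$ small. This Weierstrass function is Hölder continuous of order $1/p$, so both assumptions hold. Lemma A.1 applies with $\gamma\asymp3^{-J/p}$, and the expected risk is $\lesssim3^{-Jq}+3^{J/p}\rho$. Choosing $3^J\asymp\rho^{-p/(pq+1)}$ proves (ii).

**Lower bound.** Let $\rho\le\delta\le\rho^{1/2}$ and $m=\lceil\delta n\rceil$. Then $\log d\le m\le d^{4/5}$. Let $z_1,\dots,z_m$ be the rows of the matrix in Lemma II.2(i). Let $t_1,\dots,t_m$ be the midpoints of $m$ equal subintervals of $[-1,1]$.

Take $x$ uniform on the *signal points* $(t_j,0)$ and the *noise points* $(0,z_j)$. Let $\varepsilon$ be uniform on $[-1,1]$, except that for $q=1$ we set $\varepsilon=0$ at the signal points.

**Lemma A.2.** *Under Assumption 1 there are $c_1,C_1>0$ with the following property. Suppose that $f_*$ depends only on $x^{(1)}$, $f_*(0)=0$, and $\|f_*\|_\infty^q\le c_1\delta$. With probability at least $1/2$, all minimizers satisfy $\mathcal R(\hat f_n)\gtrsim\delta$, simultaneously for all $V,\eta$ with*
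$$
V\ge C_1\sqrt\delta,\qquad V\eta\ge C_1\delta/\rho. \tag{5}
$$

*Proof.* The estimator maximizes the gain $\Gamma(f)=\sum_i(|\varepsilon_i|-|y_i-f(x_i)|)$. For a support point $x$, put $T_x=\sum_{i:x_i=x}\operatorname{sign}\varepsilon_i$. Set $\beta=\sqrt{m/n}/160$ and $c_1=1/5120$. Each of the following events has probability at least $0.9$:
$$
\sum_xT_x^2\le10n,\qquad \#\{i:0<|\varepsilon_i|\le\beta\}\le10n\beta,
$$
$$
\sum_j|T_{(0,z_j)}|\ge\tfrac14\sqrt{mn},\qquad \sum_i(|y_i|-|\varepsilon_i|)\le2c_1m .
$$
The first two follow from Markov's inequality.

For the third, $T_{(0,z_j)}$ has variance $v=n/(2m)\ge1$ and fourth moment at most $4v^2$. Hölder's inequality gives $\mathbb E|T_{(0,z_j)}|\ge\sqrt v/2$. The sum has variance $O(n)$ by the Efron–Stein inequality, and Chebyshev's inequality applies because $m$ is large.

For the fourth, each summand has mean and second moment at most $c_1\delta$, so Chebyshev's inequality applies again. We work on the intersection of the four events.

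Let $\bar h$ be $f-f_*$ clipped to $[-1,1]$. Since $|\varepsilon_i|\le1$, the $i$th term of $\Gamma(f)$ is at most $\bar h(x_i)\operatorname{sign}\varepsilon_i$. By (1), $\mathcal R(f)\ge\sum_x\bar h(x)^2/(4m)$. The Cauchy–Schwarz inequality gives, for every $f$,
$$
\Gamma(f)\le\sqrt{40\,nm\,\mathcal R(f)}. \tag{6}
$$

We next construct a network with a large gain. Lemma II.2 provides $w\in B_1$ such that $w^\top x=0$ at the signal points and $w^\top x=h\operatorname{sign}T_x$ at the noise points, where $h\asymp\rho/\sqrt\delta$. By Assumption 1, $|\sigma(\tau)-\sigma(-\tau)|\ge c\tau$ on some interval $(0,h_0]$. With $\tau=\min(\eta h,h_0)$, put
$$
f_0(x)=\beta\,\frac{\sigma(\tau w^\top x/h)-\sigma(-\tau w^\top x/h)}{\sigma(\tau)-\sigma(-\tau)} .
$$
Its output norm is at most $C\max\{\sqrt\delta,\delta/(\eta\rho)\}$. Thus $f_0\in\mathcal F_{V,\eta}$ under (5) if $C_1$ is large. It vanishes at the signal points and equals $\beta\operatorname{sign}T_x$ at the noise points.

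For $e\ne0$ we have $|e|-|e-z|=z\operatorname{sign}e-2(z\operatorname{sign}e-|e|)_+$. Hence
$$
\Gamma(\hat f_n)\ge\Gamma(f_0)\ge\tfrac14\beta\sqrt{mn}-20n\beta^2-2c_1m=m/2560 .
$$
Together with (6), this proves the lemma. ∎

When (5) fails, we bound the approximation error from below. Let $\omega=\pi(j+\frac12)$ with $j$ a positive integer, and let $f_*(x)=\sin(\omega x^{(1)})/\omega$. For a network $f$, write $F(t)=f(t,0,\dots,0)$. Testing against $\sin\omega t$ and integrating by parts gives
$$
\omega\int_{-1}^1\Big|F(t)-\frac{\sin\omega t}{\omega}\Big|\,dt\ \ge\ 1-\Big|\int_{-1}^1F'(t)\cos\omega t\,dt\Big|. \tag{7}
$$
The contribution of one neuron to the last integral is
$$
I_\omega(w,b)=\int_{-1}^1w\,\sigma'(wt+b)\cos\omega t\,dt .
$$
Splitting $[-1,1]$ into $2j+1$ half-periods yields
$$
I_\omega(w,b)=\pm w\int_0^{\pi/\omega}\sin(\omega\tau)\sum_{l=0}^{2j}(-1)^l\sigma'\big(w(-1+\tau+l\pi/\omega)+b\big)\,d\tau .
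$$
Pair consecutive terms and use Hölder's inequality and Assumption 2. The sum is $O(j^{1-1/p})$, so $|I_\omega(w,b)|\le C|w|\omega^{-1/p}$. Also $|I_\omega(w,b)|\le1$, because $\sigma$ has total variation one. Therefore
$$
\Big|\int_{-1}^1F'(t)\cos\omega t\,dt\Big|\le\min\{V,\ CV\eta\,\omega^{-1/p}\}. \tag{8}
$$

Now set $\delta=\rho^{pq/(pq+1)}$, and choose $\omega\in[A\delta^{-1/q},2A\delta^{-1/q}]$ of the above form, with $A$ a large constant. Lemma A.2 covers all tunings satisfying (5).

For any other tuning, either $V\le1/2$ or $V\eta\le C_1\delta/\rho\le C_1(\omega/A)^{1/p}$. Then (8) is at most $1/2$, and the integral on the left of (7) is at least $1/(2\omega)$.

In both cases its integrand has total variation at most $2+\min(V,2LV\eta)\lesssim\omega^{1/p}$. The midpoint rule therefore has error $O(\omega^{1/p}/m)$. This is at most $1/(4\omega)$, because
$$
\omega^{1+1/p}\le\omega^{q+1/p}\lesssim1/\rho,\qquad m\ge n\rho=(\log d)/\rho .
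$$
So the average of $|f-f_*|$ over the signal points is $\gtrsim1/\omega$ for every $f\in\mathcal F_{V,\eta}$. By (1) and Jensen's inequality, $\mathcal R(f)\gtrsim\omega^{-q}\gtrsim\delta$. This proves (i). ∎

For deterministic tuning, the case $q=1$ does not require noise that depends on $x$. If (5) holds, use $f_*=0$ and uniform noise everywhere. Otherwise use the sinusoidal target and $\varepsilon=0$.

### C. Proof of Theorem III.2

**Part (i).** For every $l$ with $2^{-l}\le\min(\epsilon,1)$, put $J_l=4^l$ and insert on $[2^{-l-1},2^{-l}]$ the function
$$
\psi_l(z)=2+\operatorname{Im}\prod_{j=0}^{J_l}\Big(1+\frac{\mathrm i\cos(2\pi3^jz)}{\sqrt{J_l+1}}\Big).
$$
The product has modulus at most $\sqrt e$, so $1/4\le\psi_l\le4$. The resulting activation $\sigma_*$ is Lipschitz and strictly increasing, and its derivative is bounded below near zero. Uniqueness of balanced ternary expansions gives $\hat\psi_l(3^j)=\frac12(J_l+1)^{-1/2}$ for $0\le j\le J_l$.

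Choose the smallest available $J=J_l$ with $3^{-J}\le\rho$. Then $J\asymp\log(1/\rho)\lesssim\log d$. Lemma A.1 applies with $\eta=J^{-1/2}$ and $V=CJ$. Lemma II.1 gives
$$
\mathbb E\,\mathcal R(\hat f_n)\lesssim\rho+\sqrt J\rho+J/\sqrt n\lesssim\rho\sqrt J .
$$

**Part (ii).** The noise is uniform on $[-1,1]$ throughout. Put $J=\lfloor\frac14\log_2(1/\rho)\rfloor$, and let $c_2$ be a small constant.

If $V\max(1,\|\sigma\|_\infty)\le1/2$, the target $f_*=1$ gives risk at least $1/8$. We may therefore assume $V\gtrsim1$. If $V\eta\ge c_2\sqrt J$, apply Lemma A.2 with $q=2$, $f_*=0$ and $\delta=c_2\rho\sqrt J/C_1$.

Suppose finally that $V\eta<c_2\sqrt J$. Let $\omega_j=\pi(2^j+\frac12)$ for $1\le j\le J$. Take arbitrary scalars $w_j\ne0$ and $b_j$ with $|w_j|+|b_j|\le\eta$. Set $\theta_j=|w_j|/\eta$, $\Omega_j=\omega_j/\theta_j$, and
$$
\chi_j(z)=\cos\{\Omega_j(z-b_j/\eta)\}\,\mathbf 1\{|z-b_j/\eta|\le\theta_j\}.
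$$
A change of variables gives
$$
|I_{\omega_j}(w_j,b_j)|=\eta\,\Big|\int_{-1}^1\sigma'(\eta z)\chi_j(z)\,dz\Big| .
$$

We claim that $|\int\chi_j\chi_l|\le C2^{j-l}$ for $j\le l$. If $\Omega_l\ge2\Omega_j$, direct integration over the common interval gives the bound $3/\Omega_l\le3/\omega_l$. Otherwise $\theta_j<2\omega_j/\omega_l$, and the length of the support of $\chi_j$ gives the claim.

The Gram matrix of the $\chi_j$ thus has bounded operator norm. Since $|\sigma'|\le L$,
$$
\sum_{j=1}^JI_{\omega_j}(w_j,b_j)^2\le C\eta^2 .
$$
The pairs $(w_j,b_j)$ were arbitrary, so some $j$ satisfies $\sup_{|w|+|b|\le\eta}|I_{\omega_j}(w,b)|\le C\eta/\sqrt J$. For small $c_2$, the right side of (7) at $\omega=\omega_j$ is then at least $1/2$ for every network.

Take $f_*(x)=\sin(\omega_jx^{(1)})/\omega_j$, with $x^{(1)}$ uniform on $[-1,1]$ and the other inputs zero. By Jensen's inequality, every network has risk $\gtrsim\omega_J^{-2}\gtrsim\rho^{1/2}\gtrsim\rho\sqrt J$. ∎

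### D. Proof of Theorem III.3

Here $y\in\mathbb R^n$ denotes the response vector. Write the design as $[X,Z]$, where $X$ has $k$ columns and $Z$ has $N=d-k$ columns.

**Step 1: two dual programs.** For a matrix $M$ with $n$ rows, define
$$
\mathcal A(M)=\{\mathbf 1\}\cup\{\sigma(Mw+b\mathbf 1):\|w\|_1+|b|\le\eta\},
$$
$$
\mathcal D(M)=\{(\lambda,\mu)\in\mathbb R^{n+1}:|\lambda^\top v|\le\mu\text{ for all }v\in\mathcal A(M)\}.
$$
The attainable fitted vectors form the compact convex set $V\operatorname{conv}(\pm\mathcal A(M))$. By the minimax theorem, the minimal training loss is
$$
\max\{\lambda^\top y-V\mu:(\lambda,\mu)\in\mathcal D(M),\ \|\lambda\|_\infty\le1\}. \tag{9}
$$
If $M$ has rank $n$, then $\mathcal A(M)$ has nonempty interior. By duality of norms, the least value of $\|a\|_1$ among interpolating networks is
$$
\max\{\lambda^\top y:(\lambda,\mu)\in\mathcal D(M),\ \mu=1\}. \tag{10}
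$$
Both programs have compact sets of maximizers. Let $\pi_1(M)$ and $\pi_2(M)$ be their lexicographically largest maximizers. Call a column $g\in\mathbb R^n$ *idle* if both $\pi_1(Z)$ and $\pi_2(Z)$ belong to $\mathcal D([Z,g])$. Equivalently, appending $g$ to $Z$ changes neither solution.

**Step 2: an independent Gaussian column is usually idle.** If the support of $w$ has more than $n$ elements, the corresponding columns of $M$ are linearly dependent. Moving along a null vector shrinks the support without changing $Mw$ or increasing $\|w\|_1$. Thus $\mathcal D(M)$ is the intersection of the sets $\mathcal D(M_I)$ over all submatrices $M_I$ with $n$ columns.

For either program, consider the points that satisfy its side constraint and strictly improve on $\pi_i(M)$, first in objective value and then lexicographically. They form a convex set disjoint from $\mathcal D(M)$. By Helly's theorem in $\mathbb R^{n+1}$, this set is already disjoint from the intersection of at most $n+1$ of the sets $\mathcal D(M_I)$. So there are at most $n(n+1)$ columns whose removal changes $\pi_i(M)$.

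If $g\sim\mathcal N(0,I_n)$ is independent of $(y,Z)$, the columns of $[Z,g]$ are exchangeable given $y$. Hence
$$
\mathbb P(g\text{ is not idle})\le p_0:=\frac{2n(n+1)}{N+1}.
$$

Put $\epsilon=n^{-1/2}$ and $\gamma=\sqrt{1+\epsilon}$. The likelihood ratio of $\gamma g$ with respect to $g$ has twentieth moment
$$
\{(1+\epsilon)^{-19/2}(1-19\epsilon)^{-1/2}\}^n=\{1+O(\epsilon^2)\}^n=O(1).
$$
Hölder's inequality gives
$$
\mathbb P(\gamma g\text{ is not idle})\le Cp_0^{0.95}. \tag{11}
$$

**Step 3: idle substitutes for the significant inputs.** Write $X=Tu^\top+X_\perp$, where $T=Xu$. Apply the optimal coupling conditionally on each $y_i$. This produces $T^0\sim\mathcal N(0,I_n)$, independent of $y$, such that $U=T-T^0$ satisfies $\mathbb E\|U\|_2^2=n\mathcal W^2$. The coupling can be chosen so that $(T,T^0,y)$, $X_\perp$ and $Z$ are independent. Then $X^0=T^0u^\top+X_\perp$ is a standard Gaussian matrix independent of $(y,Z)$.

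Write $\|u\|_1=1+3\kappa$, where $\kappa>0$. For a unit vector $v\in\mathbb R^k$, let $v_\perp$ be its component orthogonal to $u$. Choose $\theta>0$ so that $\|v_\perp\|_2<\theta$ implies $\|v\|_1\ge1+2\kappa$.

Put $R_0=\frac12\sqrt{\log N}$ and $R=c\sqrt{\log d}$, with $c$ so small that $R\le\kappa R_0$ and $e^{10R^2/\theta^2}\le d^{1/20}$. Take a $1/n$-net of the unit sphere in $\mathbb R^k$, of size at most $Cn^{k-1}$. For $v$ in the net, define
$$
g_v=\begin{cases}\gamma X^0v,&\|v_\perp\|_2<\theta,\\ \gamma Xv,&\|v_\perp\|_2\ge\theta.\end{cases}
$$
In the first case, (11) applies directly.

In the second case, condition on $(y,Z,T,T^0)$. The vectors $Xv$ and $X^0v$ are then Gaussian with covariance $\|v_\perp\|_2^2I_n$, and their means differ by at most $\|U\|_2$. If $\|U\|_2\le R$, their likelihood ratio has $L_{20}$ norm at most $e^{10R^2/\theta^2}$. Hölder's and Jensen's inequalities, together with (11), give
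$$
\mathbb P(g_v\text{ is not idle},\ \|U\|_2\le R)\le Cd^{1/20}p_0^{0.9}.
$$
The sum of these bounds over the net is at most $Cn^{k+1}d^{-0.85}\le Cd^{-1/10}$, because $n^{k+1}\le d^{3/4}$.

Combine this with Markov's inequality, Lemma II.2(ii), and the Gaussian bound $\mathbb P(\|X\|_{\rm op}>2\sqrt n)\le e^{-cn}\le1/d$. With the probability stated in the theorem, all the $g_v$ are idle and
$$
\|U\|_2\le R,\qquad\|X\|_{\rm op}\le2\sqrt n,\qquad ZB_1\supset R_0B_2. \tag{12}
$$
The events in (12) do not depend on $(\sigma,V,\eta)$. This gives the stated probability for $G$ triples.

**Step 4: the substitutes are strictly cheaper.** Let $w\in\mathbb R^k$ be a unit vector, and let $v$ be a nearest net point. By (12), $Xw=g_v/\gamma+Z\zeta$ for some $\zeta$ with
$$
\|\zeta\|_1\le\frac2{R_0\sqrt n}+\kappa\,\mathbf 1\{\|v_\perp\|_2<\theta\}.
$$
We have $1-1/\gamma\ge1/(4\sqrt n)$ and $R_0>8$. Also $\|w\|_1\ge1$ always, and $\|w\|_1\ge1+2\kappa-\sqrt k/n\ge1+\kappa$ when $\|v_\perp\|_2<\theta$. In both cases,
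$$
1/\gamma+\|\zeta\|_1<\|w\|_1 .
$$
By homogeneity, any feasible neuron with a nonzero weight on $X$ has a pre-activation vector $z$ that some $[Z,g_v]$ realizes with input norm strictly below $\eta$.

Let $(\lambda,\mu)$ be $\pi_1(Z)$ or $\pi_2(Z)$, and suppose that $\lambda\ne0$. By (12), $z+\tau\lambda$ is also feasible on $[Z,g_v]$ for small $|\tau|$. Since $g_v$ is idle, $|\lambda^\top\sigma(z+\tau\lambda)|\le\mu$ for these $\tau$. The function $\tau\mapsto\lambda^\top\sigma(z+\tau\lambda)$ is strictly increasing, so $|\lambda^\top\sigma(z)|<\mu$.

All other neurons, and the constant, satisfy the corresponding weak inequality. Hence the fitted vector $\mathbf f$ of any network that uses a significant input satisfies
$$
\lambda^\top\mathbf f<\mu\|a\|_1. \tag{13}
$$

**Step 5: conclusion.** Suppose that the minimal training loss is positive. It is then positive on $Z$ alone, so $\pi_1(Z)=(\lambda,\mu)$ has $\lambda\ne0$. By (13), a network that uses a significant input has loss
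$$
\|y-\mathbf f\|_1\ge\lambda^\top(y-\mathbf f)>\lambda^\top y-V\mu .
$$
By (9), the right side is attained using $Z$ alone. Such a network is therefore not a minimizer.

Suppose instead that the minimal loss is zero. If $y=0$, a least-norm minimizer has $a=0$. Otherwise $\pi_2(Z)=(\lambda,1)$ has $\lambda\ne0$. By (13), an interpolant that uses a significant input has $\|a\|_1>\lambda^\top y$. By (10), an interpolant on $Z$ alone has norm exactly $\lambda^\top y$. ∎

### E. Proof of Proposition III.4

**Part (i).** Put $\alpha=\omega^{-s}/2$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The one-dimensional case of [26, Theorem 1] states that a law $\nu$ with distribution function $F$ satisfies
$$
W_2^2(\nu,\mathcal N(0,1))\le4\int(F-\Phi)^2/\varphi .
$$

Given $y$, the index has density $h\varphi$, where $h$ has period $2\pi/\omega$ and takes values in $[e^{-4\alpha},e^{4\alpha}]$. Let $\bar h$ be its mean over a period. The function $h-\bar h$ has a primitive bounded by $C\alpha/\omega$. Integration by parts gives
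$$
\Big|\int_z^\infty(h-\bar h)\varphi\Big|\le C(\alpha/\omega)\varphi(z),\qquad z\ge0,
$$
and the same bound holds for the left tail when $z\le0$. Adding the two bounds at $z=0$ shows that $|\bar h-1|\le C\alpha/\omega$.

Since $1-\Phi(|z|)\le2\varphi(z)$, the conditional distribution function satisfies $|F-\Phi|\le C(\alpha/\omega)\varphi$. Hence $\mathcal W\lesssim\alpha/\omega$.

The function $\phi(z)=\mathbb E(|z|-|\varepsilon|)_+$ is even and convex, and $\phi(z)\gtrsim z^2$ on $[-1,1]$. The variable $f_*(x)$ is symmetric and independent of any predictor $f(x)$ that ignores the first two inputs. Therefore $\mathcal R(f)\ge\mathbb E\phi(f_*(x))\gtrsim\alpha^2$. The last assertion follows from Theorem III.3.

**Part (ii).** Divide each statistic by $n$. For the pair $(1,2)$, its mean is $\alpha(1-e^{-2\omega^2})/2$. Any other pair contains an irrelevant Gaussian input, and integrating out that input bounds the absolute mean by $\alpha e^{-\omega^2/4}$.

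The summands are uniformly subexponential. By Bernstein's inequality and a union bound, all the statistics are within $C\rho$ of their means with probability tending to one. The claim follows because $\omega\to\infty$ and $\alpha/\rho\asymp\rho^{-1/(s+1)}\to\infty$.

**Part (iii).** Take $J$ as in the proof of Theorem III.2(i), and let $M=2\sqrt{\log(1/\rho)}$. The variable $t$ in (4) is now centered Gaussian with variance at most one. The function $\tau\mapsto g(M\tau)/M$ again has the form (4).

Apply the construction of Lemma A.1 to this function, substitute $\tau=t/M$, and multiply by $M$. We obtain a mixture with $V=CMJ$ and $\eta=J^{-1/2}$. Its error is at most $CM\rho$ on $|t|\le M$, and at most $V+|t|$ elsewhere. Since $e^{-M^2/2}=\rho^2$, its expected absolute error is $O(M\rho)$.

Average over $\nu$, and approximate the mixture in mean absolute error by finite networks obtained by sampling. By (1) and Lemma II.1,
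$$
\mathbb E\,\mathcal R(\hat f_n)\lesssim M\rho+M\sqrt J\rho+MJ/\sqrt n\lesssim\rho\log(1/\rho).\qquad∎
$$
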